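\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Prob}{\mathbf{Prob}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\cE}{\mathcal E}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}\ }
\newcommand{\done}{\hfill$\blacksquare$\par\medskip}

\title{The Anderson Model on a Thin Shell\\ without Graphs or Cluster Expansions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Magnen, Poirot and Rivasseau considered an electron in $\R^3$ with a thin conduction band, in a weak smooth Gaussian potential, at an energy just below the band. They bounded the norm of the projected potential by Feynman graph estimates, and used a cluster expansion to deduce that the averaged Green's function exists, decays rapidly and is asymptotic to its perturbation series. We give short self-contained proofs of both results, with no logarithmic loss. The norm bound, with a better tail, follows from one commutation relation and a Schur test for the Coulomb kernel. The cluster expansion is replaced by a recursion for one number. The band cutoff is a rescaling of a fixed smooth profile, and the decay constants are uniform in the band width when this profile is monotone on each side of its plateau.
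\end{abstract}

\section{Introduction and Scope}

The paper [MPR] has two main statements. Its Theorem I concerns the averaged Green's function. Its Theorem II, the probabilistic heart of the matter, says that a Gaussian potential restricted to a cube of side $1/r$ and to a momentum shell of thickness $r$ has norm $O(\sqrt r)$ with very high probability. The proof of Theorem II uses anisotropic sectors, a classification of vertices, rules for attributing sectors along a tree, the reduction of tadpoles and bubbles, and a graph counting theorem from [CR]. For Theorem I the reader is then referred to the large/small field cluster expansion of [P1].

We need none of these tools. For Theorem II we split the potential into its creation and annihilation parts. The squared norm of the creation part is a direct term, of size $r$, plus an exchange term. Since the projection on the shell has a kernel bounded by $Cr/|x|$, the exchange term is bounded by a Coulomb energy, and is almost a full power of $r$ smaller. This is the content of Sections 4 and 5, which use only the notation of Section 3.1.

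For Theorem I we make a complex translation of the potential so small that it costs only a factor 2. It bounds the resolvent by a power of the volume. A recursion of the form $\beta(4L)\le L^K\beta(L)^{3/2}+O(L^{-\infty})$ then beats every such power.

We treat the continuum model, with the potential restricted to a finite region and no boundary condition on the free Hamiltonian. The lattice and periodic variants mentioned in passing in [MPR] are not discussed. As there, the energy stays outside the band.

\section{The Anderson Model near a Momentum Shell}

The random matrix approach to weak disorder was introduced in two dimensions in [P1] and in three dimensions in [MPR]. The expansion leading from norm bounds to Green's functions is developed further in [P2]. Schenker and Schulz-Baldes [SS] obtained the semicircle law for related finite matrices, but a limiting density does not control the norm.

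Other bounds for projected random potentials rest on curvature [SSW], on entropy estimates [B], [CMS], or on the non-commutative Khintchine inequality [BDH]. The last two methods are very general, but they lose logarithms, and so do not reach the range $\lambda^2\le\epsilon r$ of [MPR].

Criteria for removing the logarithm from the Khintchine inequality were found in [T] and [BBH]. The work closest to ours is that of Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang [BKNPW], who bound a general Gaussian matrix by letting its creation and annihilation parts act on polynomials of low degree. We borrow this device and reprove what we need of it. What we add is the Coulomb estimate of the exchange term, which is the quantity measured by their non-commutativity parameter.

Section 6 is a stripped-down multiscale analysis in the sense of [FS], [DK], using fractional moments as in [AM]. To control an averaged resolvent by telescoping over volumes, with localization paying for polynomial losses, is an idea of Dolai, Krishna and Mallick [DKM]. The complex translation comes from [P1], [MPR]. Lemma 1 is a polynomial form of the Combes--Thomas bound [CT], and Lemma 2(b) is a form of Wegner's estimate [W]. No result of these papers is assumed.

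\section{Notations and Results}

\subsection{Definitions}

We work in $L^2(\R^3)$ and, as in [MPR], set $E=1$. Fix a smooth profile $\eta_0:\R\to[0,1]$, supported in $[0,1]$ and equal to 1 on an interval. We call it {\it monotone} if it is monotone on each side of that interval. For a band $1<a'<b'\le 3/2$ put
\[
r=b'-a',\qquad \eta(p)=\eta_0\big((|p|-a')/r\big),\qquad H_0=p^2/\eta(p).
\]
The potential $V$ is a real centered stationary Gaussian field. Its covariance $\kappa$ is a Schwartz function, normalized by $\hat\kappa(0)=\int\kappa=1$. Averages are written $\av{\cdot}$. Constants $c,C$ depend only on the fixed cutoff profiles, on $\kappa$, and on the indices displayed.

For $\sigma\ge0$ and a bounded complex potential $U$ of bounded support, the free and interacting resolvents at $1+i\sigma$ are
\[
\Gamma_\sigma=\frac{\eta}{p^2-(1+i\sigma)\eta},\qquad
G_\sigma[U]=(1+\Gamma_\sigma U)^{-1}\Gamma_\sigma .
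\]
We drop $\sigma$ when it is 0. Their kernels are symmetric in $(x,y)$, and
\[
G[U]-G[U']=G[U](U'-U)G[U'].
\]
For bounded measurable sets $\Lambda$ we want to construct
\begin{equation}\label{def}
g_\Lambda(x,y)=\lim_{\sigma\downarrow0}\av{G_\sigma[\lambda1_\Lambda V](x,y)},\qquad
\av{G_+}=\lim_{\Lambda\to\R^3}g_\Lambda .
\end{equation}
The kernel $\av{G_-}$ is the complex conjugate. The perturbative coefficients are the absolutely convergent integrals $c_n(x,y)=\av{((\Gamma V)^n\Gamma)(x,y)}$.

For $0<r\le1/2$ and $1\le\rho\le2$, let $P$ be the Fourier projection on the shell
\[
\Sigma=\{p:\ |\,|p|-\rho\,|\le2r\}.
\]
For Theorem I we take $\rho=a'$, so that $G=PGP$. The kernel $P(x-y)$ is real and even, and $\int P(x)^2dx=(2\pi)^{-3}|\Sigma|\le\min(1,Cr)$. Hence any bounded operator $T=PTP$ has a smooth kernel with
\begin{equation}\label{ker}
|T(x,y)|\le Cr\|T\|,\qquad \|T(x,\cdot)\|_2\le\min(1,C\sqrt r)\,\|T\| .
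\end{equation}

\subsection{The Result}

\head{Theorem I}
{\it There is $\epsilon>0$, depending only on $\eta_0$ and $\kappa$, such that for real $\lambda$ with $\lambda^2\le\epsilon r$ the limits \eqref{def} exist, uniformly on compact sets. For all positive integers $m$ and $k$,
\begin{align}
|\av{G_\pm}(x,y)|&\le K_m(1+r|x-y|)^{-m},\label{decay}\\
\Big|\av{G_\pm}(x,y)-\sum_{n<k}(-\lambda)^nc_n(x,y)\Big|&\le C_k(\lambda^2/r)^{k/2}.\label{asym}
\end{align}
The constants $K_m$ do not depend on $\lambda$. If the profile is monotone, they do not depend on the band $[a',b']$ either.}
\medskip

In [MPR] the theorem is stated with $\min(b'-a',a'-E)$ in place of $r$. That version follows, since a smaller $r$ strengthens the hypothesis and weakens the conclusions.

The shape of the cutoff is left implicit in [MPR]. Some condition on it is needed for uniformity in $r$, even at $\lambda=0$. Indeed an isolated quadratic zero of $1-\eta_0$ gives $\Gamma$ a peak of height $1/r$ and width $r^{3/2}$, whereas a uniform bound \eqref{decay} forces $|\partial^\alpha\Gamma|\le C_\alpha r^{-3-|\alpha|}$.

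We take $\lambda>0$. Its sign is irrelevant, and the case $\lambda=0$ follows as a limit.

\subsection{The resolvent in a small field}

Where $\eta>1/2$ we have $|p|\ge1+cr$. So $p^2-\eta\ge c(r+1-\eta)$ on the band, and $|\Gamma_\sigma|\le\Gamma\le C_0/r$. We say that $U$ is a {\it small field} if $\|PUP\|\le r/(2C_0)$.

\head{Lemma 1}
{\it Let $\ell=r^{-1-\theta}$, where $\theta=1$ in general, and $\theta\in(0,1]$ is arbitrary if the profile is monotone. In a small field $G=G[U]$ exists, $\|G\|\le2C_0/r$, and}
\[
|G(x,y)|\le C_{m,\theta}(1+|x-y|/\ell)^{-m}.
\]

\head{Proof}
For $n\ge1$ we have $|\eta_0^{(n)}|\le C_{n,\theta}(1-\eta_0)^{1-\theta}$. This is trivial for $\theta=1$. In the monotone case, let $f$ be $1-\eta_0$ on one side of the plateau and 0 on the other. Apply the Landau--Kolmogorov inequality $\|f^{(n)}\|_\infty\le C_k\|f\|_\infty^{1-n/k}\|f^{(k)}\|_\infty^{n/k}$, with $k\ge n/\theta$, on the half-line that starts at the given point and runs through the plateau.

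It follows that $|\partial^\alpha(p^2-\eta)|\le C_{\alpha,\theta}\,\ell^{|\alpha|}(p^2-\eta)$ on the band, and therefore $|\partial^\alpha\Gamma|\le C_{\alpha,\theta}\,\ell^{|\alpha|}/r$.

Since $\Gamma U=P\Gamma U$ and $\|\Gamma UP\|\le1/2$, the operator $1+\Gamma U$ is invertible. Conjugate $G=\Gamma-\Gamma UG$ by $e^{itx_1}$, which commutes with $U$ and translates the symbol $\Gamma$. Differentiating $m$ times at $t=0$ gives
\[
G^{(m)}=\Gamma^{(m)}-\sum_{j=0}^m\binom mj\Gamma^{(j)}UG^{(m-j)} .
\]
Thus $G^{(m)}=PG^{(m)}$ for every $m$, and $U$ may be replaced by $PUP$. The term $j=0$ has norm at most $\frac12\|G^{(m)}\|$. This gives the bound on $\|G\|$, and $\|G^{(m)}\|\le C_{m,\theta}\ell^m/r$ by induction. The kernel of $G^{(m)}$ is $i^m(x_1-y_1)^mG(x,y)$, so also $G^{(m)}=G^{(m)}P$ by symmetry. Now apply \eqref{ker}, and do the same for the other coordinates.\done

\subsection{Complex translation and the limit $\sigma\to0$}

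Put $L_0=\lambda^{-8}$. Then $r^{-2}\le L_0^{1/2}$, and $L_0$ is as large as we wish if $\epsilon$ is small. For $L\ge L_0$, we write $O(L^{-\infty})$ for a quantity bounded by $C_mL^{-m}$ for every $m$, with $C_m$ independent of $\lambda$, of $\epsilon$ and of the band. For instance Lemma 1, with $U=0$ and $\theta=1$, gives $\Gamma(x)=O(|x|^{-\infty})$ for $|x|\ge L_0$.

Given a bounded deterministic function $h$ with $\inf_\Lambda h>0$, set
\[
U_\Lambda=1_\Lambda(\lambda V-ih),\qquad G_\Lambda=G[U_\Lambda].
\]
On a ball $B$ of radius $L\ge1$, Sobolev's inequality gives $\av{\sup_B|V|^q}\le C_qL^{3q/2}$. We use this without further mention.

\head{Lemma 2}
{\it Let $B$ be a ball of radius $L\ge L_0$ and $\Lambda\subset B$. Then $G_\Lambda$ exists for every bounded real $V$. Moreover:

{\rm(a)} There are a deterministic function $\phi$, with $L^{-3}\le\phi\le L^{-2}$ on $B$, and a random variable $\cE$, with $|\cE|\le2$, which depend on $B$ but not on $\Lambda$, such that for $h=\phi$
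\[
g_\Lambda=\av{\cE G_\Lambda},\qquad \av{\|G_\Lambda\|^q}\le C_qL^{Cq}.
\]
The limit defining $g_\Lambda$ is uniform in $(x,y)$.

{\rm(b)} For every $h\le1$ we have $\av{\|G_\Lambda\|^{1/4}}\le L^C$.}

\head{Proof}
Suppose $\im U\le0$ and $\psi=\Gamma_\sigma(f-U\psi)$. Take the scalar product with $f-U\psi$ and use $\im\Gamma_\sigma=\sigma|\Gamma_\sigma|^2$ to get
\begin{equation}\label{ward}
\sigma\|\psi\|^2+\int|\im U|\,|\psi|^2=\im(f,\psi).
\end{equation}
If $\sigma>0$ or $U=U_\Lambda$, then $f=0$ forces $\psi=0$. Since $\Gamma_\sigma U$ is compact, $G_\sigma[U]$ exists. In the first case \eqref{ward} gives $\|G_\sigma\|\le1/\sigma$. In the second it gives $\|R\|\le1/\inf_\Lambda h$ for $R=1_\Lambda G_\sigma1_\Lambda$. From $G_\sigma=\Gamma_\sigma-\Gamma_\sigma U\Gamma_\sigma+\Gamma_\sigma URU\Gamma_\sigma$ we also have
\begin{equation}\label{GR}
\|G_\sigma\|\le L(1+\|U\|)^2(1+\|R\|).
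\end{equation}

(a) Let $2B$ be the concentric ball of radius $2L$. Put
\[
\zeta=L^{-2}\int_{2B}V,\qquad v=\av{\zeta^2},\qquad
\phi=\lambda L^{-2}\,\kappa*1_{2B},\qquad \cE=e^{i\zeta+v/2}.
\]
Then $v\le C/L\le1$, and $\frac12\le\kappa*1_{2B}\le2$ on $B$. The field $\lambda V$ is $\zeta\phi/v$ plus a field independent of $\zeta$. Moving the contour of the single variable $\zeta$ to $\R-iv$ gives
\begin{equation}\label{shift}
\av{F(\lambda V)}=\av{\cE F(\lambda V-i\phi)}
\end{equation}
whenever $F$ is holomorphic and polynomially bounded in $\zeta$ on the strip. Apply this to $G_\sigma[\lambda1_\Lambda V]$. On the right $\|R\|\le L^3$, so \eqref{GR} gives both the moment bound and dominated convergence in norm as $\sigma\to0$. The kernels converge uniformly by \eqref{ker}.

(b) For $0<t\le1$ let $G^t,R^t$ be the operators at $\sigma=0$ with $h+t$ in place of $h$. By \eqref{shift} and \eqref{GR}, $\|\av{G^t}\|\le L^C$. Summing \eqref{ward} over an orthonormal basis of $L^2(\Lambda)$ yields
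\[
t\av{\|R^t\|^2}\le\im\int_\Lambda\av{G^t(x,x)}\,dx\le L^C .
\]
As $R=R^t-itR^tR$, Chebyshev's inequality gives
\[
\Prob\{\|R\|>1/t\}\le\Prob\{\|R^t\|>1/(2t)\}\le4tL^C .
\]
Hence $\av{\|R\|^{1/2}}\le L^C$. Conclude by \eqref{GR} and the Cauchy--Schwarz inequality.\done

\section{Phase Space Analysis}

\subsection{The shell and the Coulomb kernel}

Apart from the volume of the shell, the next lemma is all the geometry that we use.

\head{Lemma 3}
{\it If $f=Pf$, then for every $x$,}
\[
\int|P(x-y)|\,|f(y)|^2\,dy\le Cr^2\log(1/r)\,\|f\|^2 .
\]

\head{Proof}
In polar coordinates $P(x)=(2\pi^2|x|)^{-1}\int_{\rho-2r}^{\rho+2r}t\sin(t|x|)\,dt$, so $|P(x)|\le Cr/|x|$. The Fourier transform of $1/|x|$ is $4\pi/p^2$. Schur's test in momentum space therefore gives
\[
\int\frac{|f(y)|^2}{|x-y|}\,dy\le C\|f\|^2\sup_{p\in\Sigma}\int_\Sigma\frac{dq}{|p-q|^2}.
\]
A ball of radius $t$ meets $\Sigma$ in volume at most $Ct^2\min(t,r)$. Summing over dyadic $t\le8$ bounds the last integral by $Cr\log(1/r)$.\done

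\subsection{Direct and exchange terms}

\head{Lemma 4}
{\it Let $\Phi$ be a real centered Gaussian field whose covariance operator $K$ on $L^2(\R^3)$ has finite trace and satisfies $K\le1$. Then for all integers $n\ge1$,}
\[
\av{\|P\Phi P\|^{2n}}\le C^n\big(r+nr^2\log(1/r)\big)^n\,\tr K .
\]

\head{Proof}
Diagonalize $K$ and write $\Phi=\sum_i\xi_i\varphi_i$. The $\xi_i$ are independent standard Gaussians, and the $\varphi_i$ are real and orthogonal, with $\|\varphi_i\|_2\le1$. Since $\|P\varphi P\|_{HS}^2\le Cr\|\varphi\|_2^2$, Fatou's lemma lets us assume that the sum is finite.

Put $T_i=P\varphi_iP$, $\partial_i=\partial/\partial\xi_i$ and $\partial_i^*=\xi_i-\partial_i$. Following [BKNPW], split
\[
T=P\Phi P=T_++T_-,\qquad T_+=\sum_iT_i\partial_i^*,\qquad T_-=\sum_iT_i\partial_i .
\]
These operators act on polynomials $\psi(\xi)$ with coefficients in $PL^2$. By Gaussian integration by parts, $T_+$ and $T_-$ are adjoint for the scalar product $\av{(\psi,\psi')}$. The relation $[\partial_i,\partial_j^*]=\delta_{ij}$ gives
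\begin{equation}\label{ccr}
\av{\|T_+\psi\|^2}=\Big\langle\sum_i\|T_i\psi\|^2\Big\rangle
+\Big\langle\sum_{i,j}(T_i\partial_j\psi,\,T_j\partial_i\psi)\Big\rangle .
\end{equation}

For the first, direct, term, Bessel's inequality gives
\[
\sum_i\|T_i\psi\|^2=\int dx\sum_i\Big|\int P(x-y)\psi(y)\varphi_i(y)\,dy\Big|^2\le Cr\|\psi\|^2 .
\]
For the second, exchange, term, put $F(x,y)=\sum_i\varphi_i(x)\,\partial_i\psi(y)$. Each $F(x,\cdot)$ lies in $PL^2$, and $\|F\|_2^2\le\sum_i\|\partial_i\psi\|^2$. By $2|ab|\le|a|^2+|b|^2$ and Lemma 3,
\begin{align*}
\sum_{i,j}(T_i\partial_j\psi,\,T_j\partial_i\psi)
&=\iint P(x-y)\,F(x,y)\,\overline{F(y,x)}\,dx\,dy\\
&\le\iint|P(x-y)|\,|F(x,y)|^2\,dx\,dy\le Cr^2\log(1/r)\sum_i\|\partial_i\psi\|^2 .
\end{align*}

Suppose $\psi$ has degree at most $n$. The operator $\sum_i\partial_i^*\partial_i$ multiplies each Hermite polynomial by its degree, so $\sum_i\av{\|\partial_i\psi\|^2}\le n\av{\|\psi\|^2}$. Thus \eqref{ccr} gives
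\[
\av{\|T_+\psi\|^2}\le b\av{\|\psi\|^2},\qquad b=C\big(r+nr^2\log(1/r)\big).
\]
The same bound holds for $T_-$, because $\av{\|T_-\psi\|^2}=\av{(T_+T_-\psi,\psi)}$ and $T_-$ lowers the degree. Hence $\av{\|T\psi\|^2}\le4b\av{\|\psi\|^2}$.

Apply this to $\psi=Te,\dots,T^{n-1}e$, and sum over an orthonormal basis of vectors $e\in PL^2$:
\[
\av{\|T\|^{2n}}\le\av{\|T^n\|_{HS}^2}\le(4b)^{n-1}\av{\|T\|_{HS}^2}\le(4b)^{n-1}\,Cr\,\tr K .
\]
This proves the lemma.\done

\section{Size of the Operator $H$}

We recall the objects of [MPR]. Let $r=M^{-j}\le1/2$ and $N=r^{-2}$. The real multiplier $\eta_j$ is supported in $\Sigma$ and satisfies $|\partial^\gamma\eta_j|\le C_\gamma r^{-|\gamma|}$. Space is paved by cubes $\Delta$ of side $1/r$, with cutoffs $0\le\chi_\Delta\le1$ supported within distance $C/r$ of $\Delta$. The Gaussian field $V^\Delta$ has covariance $\kappa^{1/2}\chi_\Delta\kappa^{1/2}$. In [MPR], $\hat\kappa$ is close to 1 on the ball $\Sigma-\Sigma$ of momentum transfers. In this section we assume only that it is positive on the ball $|p|\le6$, which contains them all.

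For a triplet $\vec\Delta=(\Delta,\Delta',\Delta'')$ let
\[
H_{\vec\Delta}=\chi_\Delta\,\eta_jV^{\Delta''}\eta_j\,\chi_{\Delta'}+\text{adjoint},\qquad
D=1+r\,d(\Delta,\Delta')+r\,d(\Delta',\Delta'').
\]

\head{Theorem II}
{\it For every integer $m\ge1$ there is $C_m>1$ such that for $A>C_m$,}
\[
\Prob\{\|H_{\vec\Delta}\|\ge AD^{-m}N^{-1/4}\}\le(AD^{2m})^{-N^{1/4}} .
\]

The exponent obtained in [MPR] is $N^{3/16}$ instead of $N^{1/4}$.

\head{Proof}
Put the origin at the center of $\Delta''$. Only momenta $|p|\le6$ of the potential contribute. After multiplying $\hat\kappa^{1/2}$ by a smooth even cutoff, we may therefore assume that $\kappa^{1/2}$ is convolution with a real Schwartz function $k$.

For a multi-index $\gamma$, the field $(rx)^\gamma V^{\Delta''}$ has covariance $SS^*$, where
\[
|S(x,z)|=|(rx)^\gamma k(x-z)|\,\chi_{\Delta''}(z)^{1/2}\le C_\gamma(1+|x-z|)^{-4}\chi_{\Delta''}(z)^{1/2}.
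\]
This covariance has norm at most $C_\gamma$ and trace at most $C_\gamma r^{-3}$. Lemma 4 with $n=\lceil r^{-1/2}\rceil$ gives
\[
\av{\|P(rx)^\gamma V^{\Delta''}P\|^{2n}}^{1/2n}\le C_\gamma\sqrt r .
\]

Let $w(x)=(1+r^2|x|^2)^{2m}$. By Leibniz's rule, $w\eta_j$ is a finite sum of terms $\tilde\eta\,(rx)^\gamma$, where $\tilde\eta$ is a multiplier supported in $\Sigma$ and bounded by $C_m$. So the last bound also holds for $w\eta_jV^{\Delta''}\eta_jw$, with a constant $C_m$.

Since $D\le C(1+r\,d(\Delta,\Delta''))(1+r\,d(\Delta',\Delta''))$, we have $\|\chi_\Delta/w\|_\infty\|\chi_{\Delta'}/w\|_\infty\le C_mD^{-3m}$. Therefore
\[
\av{\|H_{\vec\Delta}\|^{2n}}^{1/2n}\le C'_mD^{-3m}N^{-1/4},\qquad C'_m>1.
\]
By Markov's inequality the probability is at most $(C'_m/AD^{2m})^{2n}$. For $A>(C'_m)^2$ this is at most $(AD^{2m})^{-n}$.\done

Theorem III of [MPR] is this estimate multiplied by the norm of $\lambda$ times the propagator, which is at most $C\sqrt\epsilon\,N^{1/4}$. It follows once $C\sqrt\epsilon\le A^{-2}$. (There the factor is counted as $\epsilon N^{1/4}$, and the condition is written $\epsilon\le A^{-2}$.)

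\section{The Thermodynamic Limit}

We now prove Theorem I. Throughout, $\tau=\lambda^2/r\le\epsilon$ and $h\le1/L_0$.

\subsection{The first scale}

Let $\Lambda$ lie in a ball of radius $4L_0$. The covariance of $1_\Lambda V$ has norm at most $C$ and trace at most $CL_0^3$. Apply Lemma 4 with $n=\lceil q/\lambda\rceil$, where $q\ge1$. We have $L_0^{3/2n}\le C$, $h\le r\tau$, and $\lambda^2(r+nr^{3/2})\le3q\,r^2\sqrt\tau$. Hence
\begin{equation}\label{mom}
\av{\|PU_\Lambda P\|^{2n}}^{1/2n}\le C\sqrt q\;r\,\tau^{1/4}.
\end{equation}
Taking $q=1$ and $\epsilon$ small, Markov's inequality gives
\begin{equation}\label{large}
\Prob\{U_\Lambda\text{ is not a small field}\}\le e^{-1/\lambda}=O(L_0^{-\infty}).
\end{equation}

\subsection{A recursion for one number}

Let $B$ be a ball of radius $L\ge L_0$, let $Q$ be the concentric unit ball, and let $\Lambda\subset B$. We measure propagation out of $B$ by
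\[
Z(B,\Lambda)=\frac{\sup_{x\in Q}\|1_{B^c}G_\Lambda(x,\cdot)\|_2}{(1+\|G_\Lambda\|)^2},\qquad
\beta(L)=\sup_{B,\Lambda,h}\av{Z(B,\Lambda)^s},\qquad s=\frac1{112}.
\]
By \eqref{ker}, $Z\le1$. Since $dG=-G\,dU\,G$, the denominator also makes $Z$ a 3-Lipschitz function of $V|_B$ in the supremum norm.

\head{Lemma 5}
{\it If $\epsilon$ is small enough, then $\beta(L)=O(L^{-\infty})$ for $L\ge L_0$.}

\head{Proof}
For $L_0\le L\le4L_0$ this follows from \eqref{large} and Lemma 1 with $\theta=1$. We show that, for some constant $K$ and all $L\ge L_0$,
\begin{equation}\label{rec}
\beta(4L)\le L^K\beta(L)^{3/2}+O(L^{-\infty}).
\end{equation}
First note that $G_\Lambda=\Gamma-G_\Lambda U_\Lambda\Gamma$ and \eqref{ker} give, for $x\in B\supset\Lambda$ and $d=d(y,B)\ge L_0$,
\begin{equation}\label{far}
|G_\Lambda(x,y)|\le(1+\|G_\Lambda\|\,\|U_\Lambda\|)\,O(d^{-\infty}).
\end{equation}

{\it Factorization.} Let $\Lambda\subset B=B(x_1,4L)$ and $4L\le|x_1-x_2|\le8L$. For $i=1,2$ put
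\begin{gather*}
B_i=B(x_i,L),\qquad Q_i=B(x_i,1),\qquad W_i=1_{B_i^c}U_\Lambda,\\
G_i=G_{\Lambda\cap B_i},\qquad Z_i=Z(B_i,\Lambda\cap B_i).
\end{gather*}
Let $Y=1+\|U_\Lambda\|+\|G_\Lambda\|+\|G_1\|+\|G_2\|$. By Lemma 2(b), $\av{Y^{1/4}}\le L^C$. Two resolvent identities give
\[
G_\Lambda=G_1-G_1W_1G_2+G_1W_1G_\Lambda W_2G_2 .
\]
Every point is at distance at least $L$ from $B_1$ or from $B_2$. By \eqref{far} and \eqref{ker}, the kernels of the first two terms are therefore at most $Y^4O(L^{-\infty})$ on $Q_1\times Q_2$. The kernel of the third is at most $Y^7Z_1Z_2$ there.

Cover the annulus $B(x_1,8L)\setminus B$ by $CL^3$ balls $Q_2$, and use \eqref{far} beyond it. Subadditivity of $t\mapsto t^s$ gives
\[
\av{Z(B,\Lambda)^s}\le CL^3\max_{Q_2}\av{Y^{7s}(Z_1Z_2)^s}+O(L^{-\infty}).
\]
Since $28s=1/4$ and $Z_i\le1$, H\"older's inequality with exponents $4$ and $4/3$ gives
\[
\av{Y^{7s}(Z_1Z_2)^s}\le L^C\av{(Z_1Z_2)^s}^{3/4}.
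\]

{\it Decoupling.} If $\kappa$ has compact support, $Z_1$ and $Z_2$ are independent and \eqref{rec} follows. In general we use the Gaussian interpolation formula [Pi]. For smooth Lipschitz functions of finitely many values of $V$, and an independent copy $V'$, it reads
\[
{\rm Cov}(F_1,F_2)=\int_0^1dt\sum_{x,y}\kappa(x-y)\,
\av{\partial_xF_1(V)\;\partial_yF_2(tV+\sqrt{1-t^2}\,V')},
\]
where $\partial_x=\partial/\partial V(x)$. Suppose $F_i$ depends only on $V|_{B_i}$ and is $J$-Lipschitz in the supremum norm. Then $\sum_x|\partial_xF_i|\le J$, and so
\[
|{\rm Cov}(F_1,F_2)|\le J^2\delta^3,\qquad\text{where }\ \delta^3=e^{-L}+\sup_{|x|\ge L}|\kappa(x)|.
\]
This extends to all such Lipschitz $F_i$ by smoothing them and approximating $V$ by step functions. Take $F_i=(Z_i+\delta)^s$ and $J=3/\delta$. Then
\[
\av{(Z_1Z_2)^s}\le(\beta(L)+\delta^s)^2+9\delta=\beta(L)^2+O(L^{-\infty}),
\]
which proves \eqref{rec}.

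{\it Iteration.} For $L_0$ large, the bound $\beta(L)\le L^{-2K-2}$ holds on $[L_0,4L_0]$. It passes from $L$ to $4L$, because \eqref{rec} then gives $\beta(4L)\le CL^{-2K-3}$. This fixes $\epsilon$ once and for all.

Inserting this bound in \eqref{rec} gives $\beta(4L)\le\beta(L)/L+O(L^{-\infty})$. So for any $m$, the function $\beta_m(L)=L^m\beta(L)$ satisfies $\beta_m(4L)\le\frac12\beta_m(L)+C_m$ when $L\ge2\cdot4^m$. It is bounded by a constant $C_m$ on $[L_0,4L_0]$, and also for $L\le8\cdot4^m$, since $\beta\le1$. It is therefore bounded by such a constant for all $L\ge L_0$.\done

\subsection{Existence, decay and asymptotic expansion}

{\it Existence.} Let $L\ge L_0$, $B=B(x,L)$, $\Lambda\subset B(x,2L)$ and $\Lambda'=\Lambda\cap B$. Apply Lemma 2(a) in $B(x,2L)$ to both sets. The kernel of
\[
G_\Lambda-G_{\Lambda'}=-G_{\Lambda'}1_{B^c}U_\Lambda G_\Lambda
\]
at $(x,y)$ is at most $Z(B,\Lambda')(1+\|G_{\Lambda'}\|)^2\|U_\Lambda\|\,\|G_\Lambda\|$. By the Cauchy--Schwarz inequality, $|g_\Lambda(x,y)-g_{\Lambda'}(x,y)|\le L^C\beta(L)^{1/2}$. Sum over the radii $L,2L,4L,\dots$ and use Lemma 5. For every bounded $\Lambda$ and all $x,y$ we obtain
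\[
g_\Lambda(x,y)=g_{\Lambda\cap B(x,L)}(x,y)+O(L^{-\infty}).
\]
Hence $g=\av{G_+}$ exists, uniformly on compact sets. It is translation invariant, and
\begin{equation}\label{loc}
g(x,y)=g_{B(x,L)}(x,y)+O(L^{-\infty}).
\end{equation}

{\it Decay.} If $|x-y|\ge2L_0$, take $L=|x-y|/2$. Then \eqref{loc}, \eqref{far} and Lemma 2(a) give $g(x,y)=O(|x-y|^{-\infty})$.

From now on let $B=B(x,L_0)$ and $h=\phi$, so that for all $y$
\begin{equation}\label{one}
g(x,y)=\av{\cE G_B(x,y)}+O(L_0^{-\infty}).
\end{equation}
By \eqref{large}, Lemma 2(a) and Cauchy--Schwarz, the fields that are not small contribute $O(L_0^{-\infty})$ to each moment of $\|G_B\|$. Lemma 1 applies to the others. Thus $\av{\|G_B\|^4}^{1/4}\le C/r$. Using \eqref{one} for $|x-y|\le2L_0$, we get for all $x,y$
\begin{equation}\label{theta}
|g(x,y)|\le C_{m,\theta}(1+r^{1+\theta}|x-y|)^{-m},
\end{equation}
with $\theta$ as in Lemma 1. This proves \eqref{decay} with $K_m$ independent of $\lambda$.

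{\it Expansion.} Insert in \eqref{one} the identity
\[
G_B=\sum_{n<k}(-\Gamma U_B)^n\Gamma+(-\Gamma U_B)^kG_B .
\]
By \eqref{shift}, the $n$-th term contributes $(-\lambda)^n\av{((\Gamma1_BV)^n\Gamma)(x,y)}$. Removing the factors $1_B$ costs $O(L_0^{-\infty})$, with constants depending on $n$. Indeed the correlations of $V$ are bounded, the kernel of $\Gamma$ is bounded with $L^1$ norm at most $L_0^C$, and a chain from $x$ which leaves $B$ has a step of length at least $L_0/n$.

By \eqref{ker} and \eqref{mom}, the remainder contributes at most
\[
Cr\av{(C_0\|PU_BP\|/r)^k\,\|G_B\|}\le C_k\tau^{k/4}.
\]
So \eqref{asym} holds with $\tau^{k/4}$ on the right. Subtracting two consecutive orders at $\lambda^2=\epsilon r$ shows that the coefficients, which do not depend on $\lambda$, satisfy $|c_n|\le C_nr^{-n/2}$. Expanding to order $2k$ now gives \eqref{asym}.

\subsection{Uniformity in the band width}

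It remains to remove $\theta$ from \eqref{theta} when the profile is monotone. For this it is enough to gain a small power of $r$ at distances beyond $1/r$.

Take $x=0$ and $u(y)=\av{\cE G_B(0,y)}$. By \eqref{ker}, $\|u\|_2^2\le C/r$. As $u=Pu$, it follows that $|u|+|\nabla u|\le C$. If $\kappa$ is rotation invariant, so is $u$. In general, for a rotation $\mathcal R$ of angle $\omega$, we claim that
\begin{equation}\label{rot}
|u(\mathcal Ry)-u(y)|\le C\sqrt\omega .
\end{equation}

Indeed $u\circ\mathcal R$ is the function $u$ for a field $V'$ of covariance $\kappa'=\kappa\circ\mathcal R$. Realize $V$ and $V'$ by applying the square roots of their covariances to the same white noise. The spectral density of $V-V'$ is then at most $|\hat\kappa-\hat\kappa'|$, whose supremum and integral are $O(\omega)$. In the construction of Lemma 2(a) we have $v=v'$, $\av{|\cE-\cE'|^2}\le C\omega$ and $|\phi-\phi'|\le Cr\omega$. The proof of \eqref{mom}, applied to $V-V'$, gives $\av{\|P(U_B-U'_B)P\|^2}\le Cr^2\omega$. Now \eqref{rot} follows from the resolvent identity, \eqref{ker}, and the fourth moments of $\|G_B\|$ and $\|G'_B\|$.

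Let $|y|\ge1/r$ and $\mu=|u(y)|$. Then $|u|\ge\mu/2$ on a set of radial width $c\mu$ and angular radius $c\mu^2$ around $y$. Its volume is at least $c\mu^5|y|^2$, so $\mu^7|y|^2\le C/r$. Together with \eqref{one}, this gives
\[
|g(0,y)|\le Cr^{1/7}\qquad(|y|\ge1/r).
\]

This proves \eqref{decay} for $1\le r|y|\le r^{-1/(7m)}$. For $r|y|\le1$ it is contained in \eqref{theta}. For $r|y|\ge r^{-1/(7m)}$, use \eqref{theta} with exponent $2m$ and $\theta=1/(14m)$, since then $r^{1+\theta}|y|\ge(r|y|)^{1/2}$. The proof of Theorem I is complete.\done

\section*{References}
\begingroup
\small\parindent0pt\parskip4pt

[AM] M. Aizenman and S. Molchanov, Localization at large disorder and at extreme energies: an elementary derivation, Commun. Math. Phys. 157, 245 (1993).

[B] J. Bourgain, On random Schr\"odinger operators on $\mathbb Z^2$, Discrete Contin. Dyn. Syst. 8, 1 (2002).

[BBH] A. S. Bandeira, M. T. Boedihardjo and R. van Handel, Matrix concentration inequalities and free probability, Invent. Math. 234, 419 (2023).

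[BDH] A. Black, R. Drogin and F. Hern\'andez, Tail bounds for the Dyson series of random Schr\"odinger equations, arXiv:2502.02566.

[BKNPW] A. S. Bandeira, D. Kunisky, P. Nizi\'c-Nikolac, L. Pesenti and R. Wang, Matrix concentration and equivalent operators on Fock spaces, arXiv:2610.01982.

[CMS] J.-C. Cuenin, K. Merz and E. Stefanescu, Random Schr\"odinger operators on manifolds and abstract bounds for multiplier-type operators, arXiv:2606.19075.

[CR] C. de Calan and V. Rivasseau, Local existence of the Borel transform in Euclidean $\phi^4_4$, Commun. Math. Phys. 82, 69 (1981).

[CT] J. M. Combes and L. Thomas, Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators, Commun. Math. Phys. 34, 251 (1973).

[DK] H. von Dreifus and A. Klein, A new proof of localization in the Anderson tight binding model, Commun. Math. Phys. 124, 285 (1989).

[DKM] D. R. Dolai, M. Krishna and A. Mallick, Regularity of the density of states of random Schr\"odinger operators, arXiv:1904.11854.

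[FS] J. Fr\"ohlich and T. Spencer, Absence of diffusion in the Anderson tight binding model for large disorder or low energy, Commun. Math. Phys. 88, 151 (1983).

[MPR] J. Magnen, G. Poirot and V. Rivasseau, The Anderson model as a matrix model, arXiv:cond-mat/9611236.

[P1] G. Poirot, A single slice 2d Anderson model at weak disorder, arXiv:cond-mat/9605140.

[P2] G. Poirot, Mean Green's function of the Anderson model at weak disorder with an infra-red cut-off, arXiv:cond-mat/9702111.

[Pi] L. D. Pitt, Positively correlated normal variables are associated, Ann. Probab. 10, 496 (1982).

[SS] J. H. Schenker and H. Schulz-Baldes, Semicircle law and freeness for random matrices with symmetries or correlations, arXiv:math-ph/0505003.

[SSW] W. Schlag, C. Shubin and T. Wolff, Frequency concentration and location lengths for the Anderson model at small disorders, J. Anal. Math. 88, 173 (2002).

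[T] J. A. Tropp, Second-order matrix concentration inequalities, arXiv:1504.05919.

[W] F. Wegner, Bounds on the density of states in disordered systems, Z. Phys. B 44, 9 (1981).

\endgroup
\end{document}
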